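# Nested Nash Equilibria and the Limits of a Hyperlogic for Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerlach, Löding and Ábrahám introduced the hyperlogic HyperSt² for turn-based stochastic games. They embedded into it those formulas of the equilibrium logic PATL<sub>NE</sub> in which no ε-Nash equilibrium is nested inside a strategy quantifier. We study how far this embedding extends. If HyperSt² is interpreted over deterministic strategies, then for every 0 < ε < 1 a single nested equilibrium is already inexpressible, even on finite games. Over memoryful probabilistic strategies, all of PATL<sub>NE</sub> can be embedded, for every ε ≥ 0 and all countable games. This answers an open problem of these authors. We also prove two of their conjectures: over memoryful probabilistic strategies, HyperSt² does not subsume the fragment SGL<sub>LTL</sub> of stochastic game logic, and it is incomparable with HyperPCTL on MDPs.

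## 1 Introduction

*Probabilistic hyperlogics* compare probabilities across several executions of a system. They are a natural language for *Nash equilibria*, since a strategy profile is an equilibrium if it compares favorably with each unilateral deviation. The hyperlogic HyperSt² [6] makes such comparisons in turn-based stochastic games. A formula starts a fixed number of independent plays and may reassign their strategies at any time.

The logic rPATL [8] instead has an equilibrium operator, which can be nested like any other operator. Let PATL<sub>NE</sub> be its fragment without rewards and bounded Until. Gerlach, Löding and Ábrahám translate top-level equilibria into HyperSt² and ask whether all of PATL<sub>NE</sub> can be translated [6, Sect. 4.1]. In this paper, we show that the answer depends on whether strategies may randomize. The following example shows the difficulty.

*Example 1.* Agents 1 and 2 want to reach states labeled $a$ and $b$, respectively. Consider
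$$\theta_0:=\langle\!\langle 1{:}2\rangle\!\rangle_{\max<1}(\mathtt P[\Diamond a]+\mathtt P[\Diamond b]),\qquad \Phi:=\langle\!\langle 1\rangle\!\rangle\,\mathtt P_{\ge 1/2}[\Diamond\theta_0].$$
The formula $\Phi$ says that agent 1 can reach, with probability at least $1/2$, a state whose best equilibrium has total payoff below 1. The natural test for $\theta_0$ compares several plays from the current state. HyperSt² cannot fork a play, and $j$ plays with the same strategy all follow a history $h$ only with probability $\Pr(h)^j$. The obvious translation therefore measures $\sum_h\Pr(h)^j$ for some $j\ge2$, whereas $\Phi$ needs $\sum_h\Pr(h)$.

*Related Work.* The closest result is Theorem 1 of [6], together with its extension there to all formulas without nested equilibria. We are not aware of later progress on the open problem or the conjectures treated here. Probabilistic Strategy Logic [2] also expresses equilibria, but it can compare several profiles from the current state directly. Stochastic game logic (SGL) was introduced in [4], and HyperPCTL for MDPs in [1]. Arapatsakos [3] compares probabilistic hyperlogics on Markov chains and MDPs.

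Our proofs adapt several known ideas. Inner products of distributions are measured by collisions, as in distribution testing [5]. Summation is known to be definable by quantification over real-valued functions in metafinite logics [7]; here, a game may offer very little room to store such functions. The lower bounds use the classical Jacobian argument for algebraic dependence, and the definition of parity by an alternating coloring [10].

*Contributions.* We prove the following results.

- Over deterministic strategies and for $0<\varepsilon<1$, no HyperSt² sentence expresses $\Phi$ on finite games (Theorem 1). This holds for any number of plays and any polynomial comparisons.
- Over memoryful probabilistic strategies and for $\varepsilon\ge0$, HyperSt² subsumes PATL<sub>NE</sub> on all countable games (Theorem 2). We make no claim that the translation has polynomial size.
- Over memoryful probabilistic strategies, HyperSt² does not subsume SGL<sub>LTL</sub> (Theorem 3) and is incomparable with HyperPCTL on MDPs (Theorem 4).

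*Organization.* Section 2 fixes the definitions. Section 3 treats PATL<sub>NE</sub> and SGL, Section 4 treats HyperPCTL, and Section 5 concludes. The appendices contain the full versions of all sketched or deferred proofs.

## 2 Preliminaries

**Definition 1.** A *turn-based stochastic game* (TSG) has a finite set $\mathit{Ags}$ of agents, a finite set of actions, and a countable set of labeled states. Each state is owned by one agent and has at least one enabled action. Each enabled action determines a distribution over successor states.

A *history* is a finite path, that is, a sequence of states in which each step has positive probability under some action. A *strategy* for $A\subseteq\mathit{Ags}$ maps each history ending in a state of $A$ to a distribution over enabled actions. These memoryful probabilistic strategies, which we call *general*, are equivalent to the strategies with countably many modes of [6]. A strategy is *deterministic* if it always selects a single action, and *memoryless* if it depends only on the last state. For a *joint* strategy $\sigma$, one for $\mathit{Ags}$, we write $\Pr_\sigma(h)$ for the probability of $h$ from its first state, and $\sigma[h]$ for the distribution of the next state.

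**Definition 2 ([6]).** The *open formulas* of HyperSt² are given by
$$\varphi::=\top\mid p_{\hat s}\mid \hat s=\hat s'\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\!\langle A\rangle\!\rangle_{\hat X}\varphi\mid\|A\|_{\hat X}\varphi\mid f(\mathbb P(\psi),\dots,\mathbb P(\psi))\sim0,$$
$$\psi::=\bigcirc\varphi\mid\varphi\,\mathsf U\,\varphi .$$
Here $\hat s,\hat s'$ are state variables, $\hat X$ is a set of them, $f$ is a real polynomial, and ${\sim}\in\{<,\le,=,\ge,>\}$. A *sentence* is an open formula preceded by quantifiers $\exists\hat s$ or $\forall\hat s$ over states, one for each variable.

A *context* assigns a state and a joint strategy to each variable. The quantifiers $\langle\!\langle A\rangle\!\rangle_{\hat X}$ (existential) and $\|A\|_{\hat X}$ (universal) choose one $A$-strategy and install it for all variables in $\hat X$. Under $\mathbb P$, the variables move synchronously and independently. Subformulas are evaluated at the states reached, with each strategy shifted by the history of its variable. The *depth* of a formula is its nesting depth of $\mathbb P$.

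The well-formedness conditions of [6] are met by placing a dummy strategy quantifier for all agents and variables after the state quantifiers. Sentences are closed under Boolean operations, by renaming and prenexing.

**Definition 3 ([6, 8]).** Fix $\varepsilon\ge0$. The formulas of PATL<sub>NE</sub> are given by
$$\chi::=\top\mid p\mid\neg\chi\mid\chi\wedge\chi\mid\langle\!\langle A\rangle\!\rangle\mathtt P_{\sim q}[\psi]\mid\langle\!\langle C{:}\overline C\rangle\!\rangle_{\max\sim c}(\mathtt P[\psi^1]+\mathtt P[\psi^2]),$$
with path formulas $\bigcirc\chi$ and $\chi\,\mathsf U\,\chi$.

The first strategic operator says that some $A$-strategy ensures $\Pr(\psi)\sim q$ against all strategies of the other agents. We call the second an *equilibrium formula*.

A joint strategy is an *ε-NE from $s$* if, starting in $s$, no deviation of $C$ raises $\Pr(\psi^1)$ by more than $\varepsilon$, and no deviation of $\overline C$ raises $\Pr(\psi^2)$ by more than $\varepsilon$. Its *welfare* is $\Pr(\psi^1)+\Pr(\psi^2)$. As in [6, 8], it is *subgame perfect* if it is an ε-NE from every starting state. The equilibrium formula holds at $s$ if the welfare from $s$ has a maximum over the subgame perfect strategies, and this maximum is $\sim c$.

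Call an equilibrium formula *solvable* in a game if it has an ε-NE from every state.

**Lemma 1.** *Over general strategies, and over memoryful deterministic strategies, an unsolvable equilibrium formula holds nowhere. A solvable one holds at $s$ iff the welfare has a maximum over the ε-NE from $s$, and this maximum is $\sim c$.*

*Proof.* Histories with different first states are different. Hence ε-NE chosen separately for each starting state combine into one strategy. ∎

A sentence $\varphi$ *expresses* a state formula $\chi$ if $\mathcal G,s\models\chi\iff\mathcal G'\models\varphi$ for all games $\mathcal G$ and states $s$. Here $\mathcal G'$ additionally labels $s$ with a fresh proposition $\mathit{init}$, and the set of agents is fixed.

## 3 Relationship to Logics for Stochastic Games

### 3.1 PATL<sub>NE</sub> over Deterministic Strategies

Top-level equilibria can be expressed without randomization. Two plays from the same state suffice to test whether a joint strategy is an ε-NE [6, Example 5], and two more suffice to compare it with all other ε-NE. By Lemma 1, this works over memoryful deterministic strategies. It cannot be extended by even one level of nesting.

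**Theorem 1.** *Let $0<\varepsilon<1$. Let $\varphi$ be a HyperSt² sentence, interpreted over memoryful deterministic or over memoryless deterministic strategies. Then there are two finite TSGs that agree on $\varphi$, while $\Phi$ holds at the initial state of exactly one of them. The games have rational probabilities and the same graph, which is acyclic apart from three absorbing states. The formula $\Phi$ may be interpreted over general or over memoryful deterministic strategies.*

We use the following games, for integers $M,K\ge2$. Agent 1 owns all states. There are three absorbing states: $s_a$ is labeled $a$, $s_b$ is labeled $b$, and $s_\bot$ is unlabeled. For $1\le i\le M$, *branch* $i$ consists of unlabeled states $(i,j)$ with $0\le j\le\ell_i:=i(K+1)$. Its parameters are
$$p_i>0,\qquad 0<g_i<g_i'<1,\qquad 1=r_{i,0}>r_{i,1}>\dots>r_{i,K}>0,$$
where $\sum_ip_i<1$. The transitions are as follows.

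- The root, labeled $\mathit{init}$, moves to $(i,\ell_i)$ with probability $p_i$, and otherwise to $s_b$.
- For $j>K$, the state $(i,j)$ moves to $(i,j-1)$.
- For $1\le j\le K$, the state $(i,j)$ moves to $(i,j-1)$ with probability $r_{i,j}/r_{i,j-1}$, and otherwise to $s_b$.
- The state $(i,0)$ has two actions. *Share* leads to $s_a$ with probability $g_i$, and otherwise to $s_b$. *Grab* leads to $s_a$ with probability $g_i'$, and otherwise to $s_\bot$.

We put $x_i:=r_{i,K}/r_{i,K-1}$ and require
$$r_{i,K}(g_i'-g_i)<\varepsilon<r_{i,K-1}(g_i'-g_i).\tag{1}$$

**Lemma 2.** *Over general strategies, and over memoryful deterministic strategies, $\Phi$ holds at the root iff $\sum_ip_ix_i\ge1/2$.*

*Proof.* Always grabbing is an ε-NE from every state, so $\theta_0$ is solvable. Always sharing has welfare 1, the largest possible value. By (1), it is an ε-NE from the root, from $s_b$, and from $(i,j)$ with $j\ge K$. So $\theta_0$ fails at these states.

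From $(i,K-1)$, sharing with probability $\lambda$ is an ε-NE iff $\lambda\, r_{i,K-1}(g_i'-g_i)\le\varepsilon$. This excludes $\lambda=1$, so the maximal welfare exists and is below 1. Hence $\Diamond\theta_0$ has probability $\sum_ip_ix_i$ under every strategy. ∎

*Proof of Theorem 1 (Sketch).* We choose the parameters so that a play that is alone in branch $i$ cannot notice the change from $(i,K)$ to $(i,K-1)$. For all but boundedly many $i$, the derivative with respect to $x_i$ of any probability measured by $\varphi$ is then divisible by $p_i^2$. The derivative of $\sum_ip_ix_i$ is $p_i$. A degree argument shows that, for large $M$, no comparison in $\varphi$ detects the crossing of $\sum_ip_ix_i=1/2$. See Appendix A for the full proof. ∎

### 3.2 PATL<sub>NE</sub> over General Strategies

With randomization, the problem posed in [6] has a positive answer.

**Theorem 2.** *Let $\varepsilon\ge0$, and interpret both logics over general strategies. Every PATL<sub>NE</sub> formula is expressed by a HyperSt² sentence on all countable TSGs.*

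*Proof (Sketch).* A strategy that mixes two other strategies stores a real number, which can be read from collision probabilities. This gives quantification over reals, and over tables with one entry for each history at which a choice is made. With such tables we can define sums.

If some path contains infinitely many choices, auxiliary plays follow it and serve as a clock. Otherwise, we identify a region of the game in which one play suffices to evaluate all subformulas. Outside this region, each history that decides a path formula has its own later choice, which provides one table entry. This is enough to compute the sum needed in Example 1. See Appendix B for the full proof. ∎

*Open Problem.* Does Theorem 2 hold if both logics use probabilistic strategies with bounded memory?

### 3.3 Stochastic Game Logic

The logic SGL<sub>LTL</sub> [6, Sect. 4.2] has Boolean operators, strategy quantifiers $\langle\!\langle A\rangle\!\rangle$, and probability bounds on temporal formulas. A quantified strategy remains in force in subformulas. It is *restarted*, with empty history, at each state where a subformula is evaluated. The next theorem was conjectured in [6].

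For $m\ge2$, let $\mathcal L_m$ be the single-agent game with a chain $m\to m-1\to\dots\to0$. State $m$ is labeled $\mathit{init}$ and state $0$ is labeled $z$. At $0$, the agent chooses between two absorbing states $s_a$ and $s_\bot$, labeled as above.

**Lemma 3.** *Over general strategies, each HyperSt² sentence has the same truth value on all $\mathcal L_m$ with $m$ sufficiently large.*

The proof is in Appendix C.

**Theorem 3.** *Over general strategies, SGL<sub>LTL</sub> cannot be embedded in HyperSt², even on finite non-stochastic games with one agent.*

*Proof.* Let $\beta:=\mathbb P_{=1}(\Diamond a)$ and consider
$$\langle\!\langle1\rangle\!\rangle\Big(\beta\wedge\mathbb P_{=1}\big[\big(\neg z\wedge(\beta\Leftrightarrow\mathbb P_{=1}(\bigcirc\neg\beta))\big)\ \mathsf U\ (z\wedge\beta)\big]\Big).$$
A strategy can make its choice depend on the state where it was started. So $\beta$ can be made true on any set of chain states. The formula requires this set to contain $0$ and $m$ and to alternate along the chain. It therefore holds at $m$ iff $m$ is even, and Lemma 3 applies. ∎

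## 4 Relationship to HyperPCTL

HyperPCTL on MDPs [1] quantifies first over schedulers and then over states. Each state variable starts its scheduler with empty history. There is no equality test between states. The following was conjectured in [6, Sect. 5.1].

**Theorem 4.** *Over general strategies, HyperSt² and HyperPCTL are incomparable on finite MDPs.*

*Proof.* Let $\beta_{\hat s}$ abbreviate $\mathbb P(\Diamond a_{\hat s})=1$. On $\mathcal L_m$, the formula
$$\mathit{succ}:=\mathbb P\big(\Diamond(z_{\hat s'}\wedge\mathbb P(\bigcirc z_{\hat s})=1)\big)=1$$
holds iff $\hat s$ and $\hat s'$ are at chain states $j+1$ and $j$ for some $j$. As in Theorem 3, the sentence
$$\exists\hat\sigma\,\forall\hat s(\hat\sigma)\,\forall\hat s'(\hat\sigma).\ \big((\mathit{init}_{\hat s}\vee z_{\hat s})\Rightarrow\beta_{\hat s}\big)\wedge\big(\mathit{succ}\Rightarrow(\beta_{\hat s}\Leftrightarrow\neg\beta_{\hat s'})\big)$$
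holds iff $m$ is even. By Lemma 3, it has no HyperSt² equivalent.

Conversely, $\forall\hat s\,\forall\hat s'.\ \hat s=\hat s'$ distinguishes one unlabeled absorbing state from two such states. By induction, each HyperPCTL subformula has the same value in all contexts of these two MDPs. ∎

## 5 Conclusion

HyperSt² expresses arbitrarily nested equilibria over general strategies. Over deterministic strategies, and for $0<\varepsilon<1$, it already fails on one nested equilibrium. Even general strategies do not let it simulate the restarted strategies of SGL or the quantifier order of HyperPCTL. Besides the bounded-memory case, it remains to determine whether Theorem 2 admits a translation of polynomial size.

## A Deterministic Strategies (Theorem 1 from Section 3.1)

Let $\varphi$ have $n$ state variables and depth $d$, and let each of its polynomials have at most $k$ arguments. Let $\mathbb K$ be the field generated over $\mathbb Q$ by their coefficients and by $\varepsilon$. Put
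$$K:=2d+2,\qquad N:=k(n+1)+1,\qquad M:=nN+3n+2.$$

From any state, at most one history leads to $(i,0)$. A deterministic strategy thus matters only through the actions it will select at these states. So there are effectively finitely many contexts, each with finitely many joint paths. These sets do not depend on the parameters.

If no variable is at the root, a context consists of a state and one action per variable. Shifting preserves the actions. A quantifier for agent 1 chooses new actions for its variables. The only constraint is that variables in the same state get the same action. For memoryless strategies, this applies to all variables in the same branch.

### A.1 Choosing the Parameters

An *$i$-series* is specified by:

- a distinguished variable;
- an action for each variable;
- for each other variable, either an absorbing state or a pair $(i',j')$ with $i'>i$ and $K\le j'\le\ell_{i'}-K$.

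For $0\le j\le K$, let $\Gamma_j$ be the context with the distinguished variable at $(i,j)$, and each other variable at its absorbing state or at $(i',j'+j)$. Let $\Gamma_j'$ be the same context with the distinguished variable at $s_b$.

For $j\ge1$, the context $\Gamma_j$ moves to $\Gamma_{j-1}$ with probability $q_j:=r_{i,j}/r_{i,j-1}$, and otherwise to $\Gamma'_{j-1}$. The context $\Gamma_j'$ moves to $\Gamma_{j-1}'$.

**Lemma 4.** *The numbers $g_i,g_i',r_{i,1},\dots,r_{i,K}$, for $1\le i\le M$, can be chosen algebraically independent over $\mathbb K$, with (1) and $r_{i,K}>3/4$, so that the following holds. In every $i$-series, $\Gamma_K$ and $\Gamma_{K-1}$ satisfy the same open subformulas of $\varphi$, and so do $\Gamma'_{K-1}$ and $\Gamma'_{K-2}$.*

*Proof.* Treat the branches in the order $i=M,\dots,1$, and write $r_j$ for $r_{i,j}$. Choose $g_i\in(0,1-\varepsilon)$, then $r_1>\dots>r_K$ in this order, and then $\rho\in(r_K,r_{K-1})$. Put $g_i':=g_i+\varepsilon/\rho$, which gives (1). We keep all $r_j$ above $\max\{3/4,\varepsilon/(1-g_i)\}$, so that $g_i'<1$.

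Below, we also require later $r_j$ to be close enough to earlier ones. Each number can still be picked from a nonempty open interval. We pick it transcendental over $\mathbb K$ and all earlier numbers, which gives algebraic independence.

We ensure the following for $e=0,\dots,d$. The case $e=d$ proves the lemma.

> In every $i$-series, each subformula of depth at most $e$ has constant truth value on $\Gamma_{2e},\dots,\Gamma_K$, and constant truth value on $\Gamma'_{2e},\dots,\Gamma'_K$.

Labels and equalities are constant along both sequences. Boolean operations preserve the property. So do strategy quantifiers, because the permitted changes of actions do not depend on $j$. It remains to treat a comparison of depth $e+1$, given the property for $e<d$. Put $m:=2e$ and let $j>m$.

At $\Gamma'_j$, each Next probability in the comparison is independent of $j$, and each Until probability equals its value at $\Gamma_m'$. This settles the second sequence.

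At $\Gamma_j$, each probability in the comparison has one of the forms
$$0,\qquad1,\qquad q_j,\qquad1-q_j,\qquad\frac{r_j}{r_m}B+\Big(1-\frac{r_j}{r_m}\Big)B',$$
and the form does not depend on $j$. Here $B$ and $B'$ are the probabilities of an Until formula at $\Gamma_m$ and $\Gamma_m'$.

Let $g$ be $g_i$ or $g_i'$, according to the action of the distinguished variable. Let $\mathbb K_m$ be generated over $\mathbb K$ by $r_1,\dots,r_m$ and the parameters chosen for branches $i'>i$. The probability of any set of joint paths from $\Gamma_m$ or $\Gamma'_m$ is a polynomial in $g$ over $\mathbb K_m$. Hence the comparison tests the sign of $F(r_j,q_j,g)$, for a polynomial $F$ over $\mathbb K_m$ that does not depend on $j$. By ranging over all series and all sets of joint paths, we obtain a finite list of candidates for $F$ before $r_{m+1}$ is chosen.

Write each nonzero candidate as $(1-q)^\nu\widetilde F(r,q,g)$ with $\widetilde F(r,1,g)\not\equiv0$. For both $g^*=g_i$ and $g^*=g_i+\varepsilon/r_{m+1}$, the pair $(r_{m+1},g^*)$ is algebraically independent over $\mathbb K_m$. So $\widetilde F(r_{m+1},1,g^*)\ne0$. Thus $F$ has constant sign on the points near $(r_{m+1},1,g^*)$ with $q<1$.

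If $r_{m+2},\dots,r_K$ are close enough to $r_{m+1}$, then so is $\rho$. All points $(r_j,q_j,g)$ with $j\ge m+2$ then lie in the corresponding neighborhood. This proves the property for $e+1$. ∎

Next choose positive $p_2,\dots,p_M$ with sum below $1/3$, algebraically independent over all previous numbers. Put
$$\Lambda:=\sum_{i\ge2}p_ix_i,\qquad p_1:=(1/2-\Lambda)/x_1.$$
Since $x_1>3/4$, we have $0<p_1<2/3$. We have thus defined a game with $\sum_ip_ix_i=1/2$. Call its parameter vector $z^*$.

### A.2 Perturbing the Parameters

We now regard the parameters as indeterminates, with the coordinate $x_i$ in place of $r_{i,K-1}$. Let $w$ list all coordinates other than $p_1,\dots,p_M$. At $z^*$, all coordinates except $p_1$ are algebraically independent over $\mathbb K$.

Fix a context. For a path subformula $\psi$, take the set of joint paths that satisfy $\psi$ at $z^*$. Let $P_\psi$ be the probability of this fixed set, as a function of the parameters. It is a polynomial of degree at most $n$ in $p_1,\dots,p_M$ over $\mathbb K(w)$, and it is continuous at $z^*$.

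**Lemma 5.** *For each context there are at most $3n$ exceptional indices such that, for all other $i$ and all $\psi$, the derivative $\partial P_\psi/\partial x_i$ is divisible by $p_i^2$.*

*Proof.* The *arrival time* of a play in a branch is the time at which it would reach the end of the branch. It is $\tau_i:=\ell_i+1$ for a play entering branch $i$ from the root, and $j'$ for a play starting at $(i',j')$.

Call $i$ exceptional if some variable starts in branch $i$, or starts at a state $(i',j')$ with $|j'-\tau_i|\le K$. The $\tau_i$ are spaced $K+1$ apart, so each variable accounts for at most three exceptional indices.

Let $i$ be non-exceptional. A joint path with no play in branch $i$ has probability independent of $x_i$. A joint path with at least two such plays has probability divisible by $p_i^2$.

Suppose exactly one play enters branch $i$, and fix the paths of the others. Only two paths of this play have probabilities that depend on $x_i$. They move to $s_b$ from $(i,K)$ and from $(i,K-1)$, with probabilities
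$$p_i(1-x_i)\qquad\text{and}\qquad p_i(x_i-r_{i,K}/r_{i,K-2}).$$
Their sum is independent of $x_i$. So it suffices to show that the two resulting joint paths agree on $\psi$. For Next formulas this is clear, since their first steps agree.

Every other play in a branch has an arrival time that differs from $\tau_i$ by more than $K$. At time $\tau_i-K$, it is therefore absorbed, or at a state $(i',j'+K)$ with $i'>i$ and $j'>K$. From this time on, the two joint paths read
$$\Gamma_K,\Gamma'_{K-1},\Gamma'_{K-2},\dots\qquad\text{and}\qquad\Gamma_K,\Gamma_{K-1},\Gamma'_{K-2},\dots$$
for some $i$-series, and they agree everywhere else. By Lemma 4, their sequences of truth values differ only by repetition. Hence they agree on Until formulas. ∎

**Lemma 6.** *Fix a context and a comparison $f(\mathbb P(\psi_1),\dots,\mathbb P(\psi_k))\sim0$ in $\varphi$. If $F:=f(P_{\psi_1},\dots,P_{\psi_k})$ vanishes at $z^*$, then it vanishes identically.*

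*Proof.* Suppose $F(z^*)=0$ and $F\not\equiv0$. Let $\mathcal R:=\mathbb K(w)[p_2,\dots,p_M]$. Expand each $P_{\psi_l}$ in powers of $p_1$. Let $\mathcal Q\subseteq\mathcal R$ consist of the coefficients of these expansions, together with $x_1$. Then $|\mathcal Q|\le N$, and $F$ is a nonzero polynomial in $p_1$ over $\mathbb K(\mathcal Q)$.

By algebraic independence at $z^*$, the substitution $p_1=(1/2-\Lambda)/x_1$ makes $F$ identically zero. So $\Lambda$ is algebraic over $\mathbb K(\mathcal Q)$. Its minimal polynomial is separable. Differentiating it gives elements $c_Q$ of the fraction field of $\mathcal R$ such that
$$p_i=\frac{\partial\Lambda}{\partial x_i}=\sum_{Q\in\mathcal Q}c_Q\frac{\partial Q}{\partial x_i}\qquad\text{for all }i\ge2.$$

Let $I$ be the set of non-exceptional indices $i\ge2$, so that $|I|>nN$. By Lemma 5, for $i\in I$ we have $\partial Q/\partial x_i=p_i^2Q^{(i)}$, where $Q^{(i)}\in\mathcal R$ has degree at most $n$. Thus the vector $(1/p_i)_{i\in I}$ lies in the span of the vectors $(Q^{(i)})_{i\in I}$.

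Select a basis among these at most $N$ vectors, and a nonzero maximal minor $\delta\in\mathcal R$ of that basis. It has degree at most $nN$. By Cramer's rule, $\delta/p_i\in\mathcal R$ for all $i\in I$. So $\prod_{i\in I}p_i$ divides $\delta$, which contradicts $|I|>nN$. ∎

*Proof of Theorem 1.* There are finitely many functions $F$ as in Lemma 6, and each has constant sign near $z^*$. By structural induction, there is a neighborhood of $z^*$ on which every subformula has the same truth value as at $z^*$, in every context. Indeed, if this holds for the operands of the path formulas in a comparison, then their probabilities are given by the functions $P_\psi$, and the comparison tests the sign of $F$.

So $\varphi$ has constant truth value near $z^*$, and the strict inequalities (1) persist there. Every neighborhood of $z^*$ contains rational points on both sides of $\sum_ip_ix_i=1/2$. By Lemma 2, they give the two games. ∎

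## B General Strategies (Theorem 2 from Section 3.2)

A *choice state* has two enabled actions with different successor distributions. A *choice history* is a history ending in a choice state. A state is *live* if a choice state is reachable from it. It is *deep* if some path from it visits choice states infinitely often. A joint strategy has *full support* if it gives every history positive probability.

The formulas below do not depend on the game. Their variables consist of *main variables*, which share a state and are always quantified together, and a *bank* of auxiliary variables. Each construction takes fresh bank variables. For a set $J$ of variables, $\Delta_J$ says that they are all equal.

In B.1 and B.2, all bank variables are in one live state $s$, and histories start in $s$.

### B.1 Real Numbers

A *register* $R$ consists of three joint strategies $\alpha,\beta,\gamma$. Each strategy $\mu\in\{\alpha,\beta,\gamma\}$ is bound to two variables $\mu^1,\mu^2$. Three strategy quantifiers thus quantify over registers. Let $w(h)$ be the probability that all six variables follow $h$. For $\mu,\nu\in\{\alpha,\beta,\gamma\}$, put
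$$C^{\bigcirc}(\mu,\nu):=\mathbb P(\bigcirc\,\mu^1=\nu^2),\qquad C^{\mathsf U}(\mu,\nu):=\mathbb P\big(\Delta_R\,\mathsf U\,(\neg\Delta_R\wedge\mu^1=\nu^2)\big).$$
The first expression is the inner product $\langle\mu[s],\nu[s]\rangle$. The second equals $\sum_hw(h)(\langle\mu[h],\nu[h]\rangle-c(h))$, where $c(h)$ is the probability that all six variables take the same step after $h$.

Extend both expressions bilinearly to formal differences of strategies. For such differences $u,v$, the terms $c(h)$ cancel, so
$$C^{\mathsf U}(u,v)=\sum_hw(h)\langle u[h],v[h]\rangle.\tag{2}$$
Now take $u:=\gamma-\beta$ and $v:=\alpha-\beta$. The *local* and *global values* of $R$ are
$$\operatorname{loc}R:=\frac{C^\bigcirc(u,v)}{C^\bigcirc(v,v)},\qquad\operatorname{glob}R:=\frac{C^{\mathsf U}(u,v)}{C^{\mathsf U}(v,v)}.$$
They are undefined if the denominator is zero. A comparison of values abbreviates the formula that requires positive denominators and then clears them. The value *at $h$* is the value after all six variables have followed $h$.

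Call $R$ *constant* if $\operatorname{glob}R\in[0,1]$ and $C^{\mathsf U}(u,v)^2=C^{\mathsf U}(u,u)\,C^{\mathsf U}(v,v)$. This is expressible.

**Lemma 7.**

*(a) If $R$ is constant with global value $\kappa$, then its global value at any $h$ with $w(h)>0$ is $\kappa$ or undefined.*

*(b) Let $Z$ be a set of choice histories and $\lambda\colon Z\to[0,1]$. There is a register with full support whose local value is defined exactly on $Z$ and equals $\lambda$ there. If $h$ has an extension in $Z$, and $\lambda=\kappa$ on all such extensions, then the global value at $h$ is $\kappa$.*

Here and below, a history counts as an extension of itself.

*Proof.* (a) Equality in the Cauchy–Schwarz inequality for (2) gives $u[h']=\kappa v[h']$ whenever $w(h')>0$. Now apply (2) at $h$.

(b) Let $\alpha$ choose uniformly among the enabled actions, and let $\beta=\gamma=\alpha$ outside $Z$. At $h\in Z$, some action has a successor distribution different from $\alpha[h]$. Let $\beta$ mix this action and $\alpha$ equally, and let $\gamma:=\lambda(h)\alpha+(1-\lambda(h))\beta$. Then $u[h]=\lambda(h)v[h]$ and $v[h]\neq0$, which gives both claims. ∎

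Taking all choice histories for $Z$ and $\lambda\equiv\kappa$ gives the *standard register* for $\kappa$. It is constant, has full support, and has global value $\kappa$ at every history ending in a live state. Quantifying over constant registers therefore implements quantification over reals in $[0,1]$.

Let $F\in[0,1]$ be a quantity depending on the context and on real arguments. Call $F$ *definable* if a formula expresses $z<F$, where $z$ and the arguments are supplied by constant registers. Then $F=z$ is expressed by $\forall y\,(y<F\Leftrightarrow y<z)$, so $F$ can be used in polynomial comparisons. The supremum of $F$ over all strategies satisfying a given formula is also definable, by existential quantification. We let $\sup\emptyset:=0$.

### B.2 Sums and Strategic Operators

Let $m\colon[0,1]\to[0,1]$. Let $\Sigma m$ be the supremum of $\min\{1,\sum_{\kappa\in Q}m(\kappa)\}$ over all finite sets $Q\subseteq[0,1]$ whose size is at most the number of choice histories.

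**Lemma 8.** *If $m$ is definable, then so is $\Sigma m$.*

*Proof.* For registers $R_1,R_2$, let $\mathit{Tab}(\kappa,b)$ say that there are constant registers $T_1,T_2$ with values $\kappa,b$ such that
$$\mathbb P\big(\Delta\,\mathsf U\,(\Delta\wedge\operatorname{loc}R_1=\operatorname{glob}T_1\wedge\operatorname{loc}R_2=\operatorname{glob}T_2)\big)>0.$$
Here $\Delta$ ranges over the variables of all four registers.

By Lemma 7(a) and the standard registers, $\mathit{Tab}(\kappa,b)$ holds iff $R_1,R_2$ have local values $\kappa,b$ at some history that they can follow together. So the relation $\mathit{Tab}$ has at most one pair per choice history. By Lemma 7(b), every finite relation within this size bound occurs.

We claim that $z<\Sigma m$ iff $z<1$ and there are $R_1,R_2$ such that $\mathit{Tab}$ is a partial function and
$$\forall y\le z\ \exists\kappa,b.\quad\mathit{Tab}(\kappa,b)\wedge b\le y<b+m(\kappa).$$

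If this holds, then the countably many intervals $[b,b+m(\kappa))$ cover $[0,z]$. They also cover a little more, since the interval containing $z$ is open on the right. Their total length thus exceeds $z$, and so does the length of some finite subfamily. The corresponding arguments $\kappa$ are distinct, so $z<\Sigma m$.

Conversely, take a set $Q$ that witnesses $z<\Sigma m$. Place intervals of lengths $m(\kappa)$, for $\kappa\in Q$, end to end starting from $0$. Store in $\mathit{Tab}$ the left endpoints that are at most $z$. ∎

Let $\hat X$ be the set of main variables. For a PATL<sub>NE</sub> path formula $\psi$, let $V_\psi$ be its probability from the main state under the main strategy.

**Lemma 9.** *If $V_\psi$ is definable, then a formula expresses $\langle\!\langle A\rangle\!\rangle\mathtt P_{\sim q}[\psi]$ at the main state. If $V_{\psi^1}$ and $V_{\psi^2}$ are definable, then formulas express the existence of an ε-NE from the main state and, provided it is solvable, the equilibrium formula with these objectives.*

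*Proof.* For the first claim, use $\langle\!\langle A\rangle\!\rangle_{\hat X}\|\overline A\|_{\hat X}\,V_\psi\sim q$. The payoff pairs of ε-NE are defined by
$$\mathit{Pay}(z_1,z_2):=\langle\!\langle\mathit{Ags}\rangle\!\rangle_{\hat X}\Big(V_{\psi^1}=z_1\wedge V_{\psi^2}=z_2\wedge\|C\|_{\hat X}(V_{\psi^1}\le z_1+\varepsilon)\wedge\|\overline C\|_{\hat X}(V_{\psi^2}\le z_2+\varepsilon)\Big).$$
Real quantifiers can say that $\mathit{Pay}$ is nonempty. They can also say that it has a pair of maximal sum, with this sum $\sim c$. Now apply Lemma 1. ∎

It remains to define $V_\psi$, by induction on formulas. Call a formula *regular* in a game if all its equilibrium subformulas are solvable. In B.3 and B.4 we translate a state formula $\chi$ into an open formula $\chi^*$. If $\chi$ is regular, then $\chi^*$ holds iff the main state satisfies $\chi$, regardless of the current strategies. Atoms and Boolean operators are translated directly.

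### B.3 Games with a Deep State

Here we use one main variable, in an arbitrary state. The translation is correct whenever its bank is in one deep state.

*Recognizing deep states.* For a register $R$, let $\mathit{mk}$ say that $\operatorname{loc}R$ is defined, and call the histories where this holds *marked*. Let $\rho:=\mathbb P(\Delta_R\,\mathsf U\,(\Delta_R\wedge\mathit{mk}))$ and
$$\mathit{Deep}:=\exists R.\ \rho>0\ \wedge\ \mathbb P\Big(\Delta_R\,\mathsf U\,\big(\Delta_R\wedge\mathit{mk}\wedge\mathbb P(\bigcirc(\Delta_R\wedge\rho>0))=0\big)\Big)=0.$$
Suppose the variables of $R$ are in a common state, live or not. Among the histories with $w(h)>0$, the formula says that some history is marked, and that each marked history has a marked proper extension. So the state is deep. Conversely, at a deep state we can mark exactly the choice histories along a witnessing path.

Let $\psi$ have operands $\chi_1,\chi_2$. The *work variables* are the bank variables of $\chi_1^*$ and $\chi_2^*$, together with those of one copy of $\mathit{Deep}$.

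*Next.* Let $\psi=\bigcirc\chi_2$. Let $\mathit{ok}$ say that the work variables are equal and that $\mathit{Deep}$ holds. By independence,
$$V_\psi=\mathbb P(\bigcirc(\mathit{ok}\wedge\chi_2^*))\,/\,\mathbb P(\bigcirc\mathit{ok})$$
whenever the denominator is positive. This is the case for work strategies with full support, because a deep state has a deep successor. So $V_\psi$ is definable.

*Until.* Let $\psi=\chi_1\,\mathsf U\,\chi_2$. Let $a_t$ be the probability that the main play satisfies $\chi_1\wedge\neg\chi_2$ before time $t$ and $\chi_2$ at time $t$. Then $V_\psi=\sum_ta_t$.

Call $R$ a *pointer* if exactly one prefix-minimal marked history $h^*$ has $w(h^*)>0$. This is expressible. Indeed, $\rho=\sum_h w(h)$, summed over the minimal marked histories. Binding the strategies of $R$ to six further variables, and including these in $\Delta_R$, gives an expression for $\sum_h w(h)^2$. We require $\rho>0$ and $\rho^2=\sum_h w(h)^2$.

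Fix a pointer. Let $h^*$ have $T$ steps, and let $h_t$ be its prefix with $t$ steps. At $h_t$, the expression $\rho$ has value $w(h^*)/w(h_t)$. It has value $0$ at every other history $h$ that has $w(h)>0$ and no marked proper prefix. The sets
$$I_\kappa:=\{t\le T\mid w(h^*)/w(h_t)=\kappa\},\qquad\kappa>0,$$
are disjoint and cover $\{0,\dots,T\}$.

Let $R'$ be a constant register with value $\kappa>0$. Now let $\mathit{ok}$ say that the work variables and the variables of $R$ and $R'$ are all equal, and that $\mathit{Deep}$ holds. Put
$$E_1:=\mathbb P\big((\mathit{ok}\wedge\neg\mathit{mk}\wedge\chi_1^*\wedge\neg\chi_2^*)\ \mathsf U\ (\mathit{ok}\wedge\rho=\operatorname{glob}R'\wedge\chi_2^*)\big),$$
$$E_0:=\mathbb P\big((\mathit{ok}\wedge\neg\mathit{mk})\ \mathsf U\ (\mathit{ok}\wedge\rho=\operatorname{glob}R')\big).$$

Let $W_t$ be the probability that all variables in $\mathit{ok}$ follow $h_t$. Let $I'$ consist of those $t\in I_\kappa$ for which $h_t$ contains only deep states and $\operatorname{glob}R'$ is defined at $h_t$. Lemma 7(a) and independence give
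$$E_1=\sum_{t\in I'}a_tW_t,\qquad E_0=\sup_{t\in I'}W_t.$$
The second equation holds because the events of following $h_t$ are nested.

Let $m_R(\kappa)$ be the supremum of $E_1/E_0$ over all such $R'$ and all work strategies with $E_0>0$. Let $m_R(0):=0$. This function is definable, and $m_R(\kappa)\le\sum_{t\in I_\kappa}a_t$. Hence $\Sigma m_R\le V_\psi$.

For the converse, choose a pointer with full support whose history $h^*$ lies on a path with infinitely many choices. Take $R'$ standard and work strategies with full support. Then $I'=I_\kappa$.

If $t<t'$ lie in $I_\kappa$, then $w(h_t)=w(h_{t'})$. By full support, every step between these times is the only possible step, so $W_t=W_{t'}$. Therefore $m_R(\kappa)=\sum_{t\in I_\kappa}a_t$. There are infinitely many choice histories, so $\Sigma m_R=\sum_{t\le T}a_t$.

Since $T$ can be arbitrarily large, $V_\psi$ is the supremum of $\Sigma m_R$ over all pointers. It is definable by Lemma 8, and Lemma 9 completes the induction.

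### B.4 Games without Deep States

Here we use two main variables $\hat s,\hat s'$. The translation is correct whenever all its variables are in one state $s$.

**Lemma 10.** *In a game without deep states, if an ε-NE from $s$ exists, then one of maximal welfare exists.*

*Proof.* The joint strategies form a compact product of simplices, and each $\Pr_\sigma(h)$ is continuous in $\sigma$. Every path has a shortest prefix $h$ such that no choice state occurs from the last position of $h$ on. Partitioning the paths by this prefix gives, for each event $E$,
$$\Pr\nolimits_\sigma(E)=\sum_hc_h\Pr\nolimits_\sigma(h),$$
with constants $c_h\ge0$ that do not depend on $\sigma$.

So $\Pr_\sigma(E)$ is lower semicontinuous. The same holds for the complement of $E$, so it is continuous. Each deviation thus imposes a closed condition on $\sigma$. The ε-NE form a compact set, on which the welfare is continuous. ∎

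Fix the formula to be translated. For each subformula $\chi$, define an open formula $\chi^\circ$ in one variable by the following recursive replacements.

- Replace $\langle\!\langle A\rangle\!\rangle\mathtt P_{\sim q}[\psi]$ by $\langle\!\langle A\rangle\!\rangle\|\overline A\|\,\mathbb P(\psi^\circ)\sim q$.
- Replace an equilibrium formula $\theta$ by $\langle\!\langle\mathit{Ags}\rangle\!\rangle b_\theta$, where $b_\theta$ is $\mathbb P(\psi^{1\circ})+\mathbb P(\psi^{2\circ})\sim c$.

The truth of $\chi^\circ$ depends only on the state. With $\theta$ ranging over the equilibrium subformulas, define, also in one variable,
$$\mathit{Amb}:=\bigvee_\theta\big(\langle\!\langle\mathit{Ags}\rangle\!\rangle b_\theta\wedge\langle\!\langle\mathit{Ags}\rangle\!\rangle\neg b_\theta\big),\qquad D:=\|\mathit{Ags}\|\,\mathbb P(\Diamond\mathit{Amb})=0.$$
We identify $D$ with the set of states satisfying it.

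**Lemma 11.** *The set $D$ is closed under successors, and all states outside $D$ are live. On $D$, each regular subformula $\chi$ is equivalent to $\chi^\circ$.*

*Proof.* The set $D$ consists of the states that cannot reach $\mathit{Amb}$. At a state satisfying $\mathit{Amb}$, two strategies induce different path distributions, so the state is live. This gives the first two claims.

The last claim follows by induction, and only an equilibrium formula $\theta$ needs an argument. At a state of $D$, an ε-NE of maximal welfare exists by Lemma 10. Either all joint strategies satisfy $b_\theta$ or none does. So $\theta$ agrees with $\langle\!\langle\mathit{Ags}\rangle\!\rangle b_\theta$. ∎

A state is live iff some register has a defined global value there, which is expressible. At states that are not live, we use $\chi^\circ$ as the translation, and an ε-NE trivially exists. So let $s$ be live. By Lemma 9, it suffices to define $V_\psi$ for the main strategy $\sigma$. We place $\chi_1^*$ and $\chi_2^*$ entirely on fresh bank variables, again called *work variables*.

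*Next.* For $\psi=\bigcirc\chi_2$, let $H$ consist of the one-step histories that end outside $D$. Write $[\chi_2](h)\in\{0,1\}$ for the truth value of $\chi_2$ at the end of $h$. By Lemma 11,
$$V_\psi=\mathbb P(\bigcirc(D\wedge\chi_2^\circ))+\sum_{h\in H}\Pr\nolimits_\sigma(h)\,[\chi_2](h),\tag{3}$$
where the first term is evaluated on $\hat s$.

*Until.* For $\psi=\chi_1\,\mathsf U\,\chi_2$, let $H$ consist of the histories that end outside $D$ and on which $\chi_1\wedge\neg\chi_2$ fails for the first time at the last state. Put
$$\psi':=(\neg D\vee\chi_1^\circ)\ \mathsf U\ (D\wedge\chi_2^\circ),$$
evaluated on $\hat s$. Let $d(h)$ be the value of $\mathbb P(\psi')$ after $h$.

On a path with no prefix in $H$, all states outside $D$ satisfy $\chi_1\wedge\neg\chi_2$. By Lemma 11, $\psi$ and $\psi'$ agree on such a path. Conditioned on a prefix $h\in H$, their probabilities are $[\chi_2](h)$ and $d(h)$, since $h$ lies entirely outside $D$. Hence
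$$V_\psi=\mathbb P(\psi')+\sum_{h\in H}\Pr\nolimits_\sigma(h)\,[\chi_2](h)-\sum_{h\in H}\Pr\nolimits_\sigma(h)\,d(h).\tag{4}$$

*The sums.* Each sum in (3) and (4) has the form $S=\sum_{h\in H}\Pr_\sigma(h)g(h)$. Here $g$ is one of the probability expressions $\mathbb P(\neg\top\,\mathsf U\,\chi_2^*)$ and $\mathbb P(\psi')$. We show that $S$ is definable.

Take a register $R$, and call its global value at $h$ the *key* of $h$. Take constant registers $T_1,T_2$ with values $\kappa,y$, and put
$$\mathit{test}:=\neg D\wedge\operatorname{glob}R=\operatorname{glob}T_1\wedge g=\operatorname{glob}T_2.$$
Let $\Delta_1$ say that $\hat s$, the work variables, and the variables of $R,T_1,T_2$ are equal. Let $\Delta_2$ also include $\hat s'$. For $j=1,2$, define, in the Next and Until case respectively,
$$E_j:=\mathbb P(\bigcirc(\Delta_j\wedge\mathit{test})),$$
$$E_j:=\mathbb P\big((\Delta_j\wedge\chi_1^*\wedge\neg\chi_2^*)\ \mathsf U\ (\Delta_j\wedge(\neg\chi_1^*\vee\chi_2^*)\wedge\mathit{test})\big).$$

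Let $W(h)$ be the probability that the bank variables in $\Delta_1$ follow $h$. By Lemma 7(a),
$$E_j=\sum_{h\in H'}\Pr\nolimits_\sigma(h)^j\,W(h),$$
where $H'\subseteq H$ does not depend on $j$ and contains only histories with key $\kappa$ and $g(h)=y$. If $E_1>0$, then $yE_2/E_1$ is thus a weighted average of the numbers $\Pr_\sigma(h)g(h)$ for $h\in H'$.

Let $m_R(\kappa)$ be the supremum of $yE_2/E_1$ over all $y$, all such $T_1,T_2$, and all work strategies with $E_1>0$. This function is definable. It is at most the contribution to $S$ of the histories with key $\kappa$. Hence $\Sigma m_R\le S$.

For the converse, note that no history in $H$ is a prefix of another, and that each ends in a live state. So each $h\in H$ has its own extension to a choice history, and $|H|$ is at most the number of choice histories. By Lemma 7(b), some $R$ with full support gives the histories of $H$ distinct keys in $[0,1]$.

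Let $h\in H$ have key $\kappa$. Standard registers for $\kappa$ and $g(h)$, with work strategies of full support, show that $m_R(\kappa)=\Pr_\sigma(h)g(h)$. Thus $\Sigma m_R=S$ for this $R$.

Therefore $S=\sup_R\Sigma m_R$ is definable by Lemma 8. By (3) and (4), so is $V_\psi$.

### B.5 Proof of Theorem 2

The existence of a deep state is expressed by a sentence, using $\mathit{Deep}$. If there is one, we use state quantifiers to place the bank there and apply B.3. Otherwise we place the bank at the main state and apply B.4. With Lemma 9, this gives two kinds of sentences.

- $\mathit{Holds}(\chi)$ puts the main variables at $\mathit{init}$. It expresses $\chi$ whenever $\chi$ is regular.
- $\mathit{Solv}(\theta)$ quantifies universally over the main state. It expresses that $\theta$ is solvable whenever the objectives of $\theta$ are regular.

Now let $\chi$ be arbitrary, and let $F$ be a set of its equilibrium subformulas. Obtain $\chi_F$ by replacing the equilibrium subformulas outside $F$ by $\neg\top$. For an equilibrium subformula $\theta$, obtain $\theta^F$ by making these replacements in its objectives only. Consider
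$$\bigvee_F\Big(\mathit{Holds}(\chi_F)\wedge\bigwedge_{\theta\in F}\mathit{Solv}(\theta^F)\wedge\bigwedge_{\theta\notin F}\neg\mathit{Solv}(\theta^F)\Big).$$

In a given game, let $F^*$ be the set of solvable equilibrium subformulas of $\chi$. By Lemma 1, $\chi_{F^*}$ is regular and equivalent to $\chi$, and all solvability conjuncts for $F^*$ hold.

If $F\ne F^*$, take an innermost $\theta$ on which the two sets differ. The objectives of $\theta^F$ are regular and equivalent to those of $\theta$, so the conjunct for $\theta$ fails. Hence only the disjunct for $F^*$ can hold, and the sentence expresses $\chi$. ∎

## C Chains (Lemma 3 from Section 3.3)

In $\mathcal L_m$, the strategy of a variable matters only through the probability $\lambda$ with which it will choose $s_a$. Shifting preserves these numbers. A strategy quantifier changes them for its variables, subject only to giving equal numbers to variables in the same state.

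Call two tuples of states, possibly from chains of different lengths, *$e$-similar* if the following hold.

- The same variables are at $s_a$, at $s_\bot$, and at $\mathit{init}$.
- The occupied chain positions, together with $0$, are ordered in the same way.
- Corresponding gaps between consecutive such positions are equal or both exceed $e$.

We claim that open formulas of depth at most $e$ agree on $e$-similar tuples with the same numbers $\lambda$. Atoms, Boolean operators and strategy quantifiers are immediate.

For a comparison of depth $e+1$, take $(e+1)$-similar tuples. Condition on the absorbing state that each variable eventually enters. These outcomes have the same distribution on both sides, and each outcome determines the two joint paths.

After one step, the tuples are $e$-similar. This handles Next formulas.

From then on, only the lowest gap changes, decreasing by one in each step, until some variable arrives at $0$. So both paths pass through the same sequence of $e$-similarity classes, up to repetition. The tuples at the two arrival times are again $(e+1)$-similar, because the other gaps are unchanged. Repeating this until all variables are absorbed shows that the paths agree on Until formulas with operands of depth at most $e$. This proves the claim.

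For fixed $e$ and a fixed number of variables, there are finitely many similarity classes. Each is first-order definable, uniformly in $m$, in the linear order $s_a<s_\bot<0<\dots<m$. By the claim, every HyperSt² sentence is equivalent on the games $\mathcal L_m$ to a first-order sentence about this order. Any two finite linear orders with more than $2^k$ elements satisfy the same first-order sentences of quantifier rank $k$ [9, Chap. 3]. The lemma follows. ∎
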